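\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\newcommand{\X}{\mathcal{X}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{0}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Streaming Guarantees for the $k$-Submodular Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $k\ge2$, the $k$-submodular cover problem asks for a cheapest solution on which a $k$-submodular function $g$ reaches a threshold $\tau$. Wang, Gutin, Mao, Du and Zhang showed that one pass suffices to obtain utility $(1-\epsilon)\tau/r$ at $\frac{r+1-\epsilon}{r\epsilon(1-\epsilon)}$ times the optimal cost, where $r=2$ for monotone $g$ and $r=3$ in general. We give a short proof that starts from the definition of $k$-submodularity and treats both cases together. It also lowers the cost factor to $\frac{1}{r\epsilon}+\frac{1}{1-\epsilon}$.
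\end{abstract}

\end{frontmatter}

\section{Introduction}

A submodular function assigns values with diminishing returns to the subsets of a finite ground set $\X$. A $k$-submodular function, so named by Huber and Kolmogorov \cite{HK}, does the same for $k$-tuples of disjoint subsets. It models problems in which each selected element must also receive one of $k$ types, such as a topic or a kind of sensor \cite{OY}.

For unconstrained maximization, Ward and \v{Z}ivn\'y \cite{WZ} proved that the greedy algorithm has ratio $1/2$ for monotone functions and $1/3$ in general. Iwata et al.\ \cite{ITY} improved both ratios by randomization. In the streaming model, Badanidiyuru et al.\ \cite{BMKK} maximized a monotone submodular function under a cardinality constraint by running a threshold rule for a geometric sequence of guesses, each started only when needed. Pham et al.\ \cite{Pham} carried this method over to $k$-submodular functions under a knapsack constraint. Our subject is the corresponding covering problem.

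\begin{definition}
An instance of weighted $k$-submodular cover ($k$-SC) consists of a $k$-submodular function $g:(k+1)^{\X}\to\mathbb{R}_+$, a cost $w(x)>0$ for each $x\in\X$, and a threshold $0<\tau\le\max g$. Writing $w(\bs)$ for the total cost of the elements used by $\bs$, the task is
\begin{equation}\label{eq:problem}
\min\{w(\bs): \bs\in(k+1)^{\X},\ g(\bs)\ge\tau\}.
\end{equation}
\end{definition}

An \emph{$(a,b)$-bicriteria algorithm} returns a solution of cost at most $a$ times the optimum and of utility at least $b\tau$. Streaming algorithms of this kind were given for submodular cover by Norouzi-Fard et al.\ \cite{NF} and Crawford \cite{Craw}, and $k$-SC with unit costs was introduced in \cite{NHPham}. The main theorem of Wang et al.\ \cite{Wang} concerns general costs. Given an upper bound $B$ on the optimum, their one-pass algorithm has the ratios
\begin{equation}\label{eq:ratios}
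\Big(\frac{3-\epsilon}{2\epsilon(1-\epsilon)},\frac{1-\epsilon}{2}\Big)
\qquad\text{and}\qquad
\Big(\frac{4-\epsilon}{3\epsilon(1-\epsilon)},\frac{1-\epsilon}{3}\Big)
\end{equation}
for monotone and general $g$, respectively. The later work on $k$-SC that we know of, such as \cite{Nguyen,Li}, studies offline algorithms.

The proof in \cite{Wang} imports two lemmas. One is a bound by a sum of marginal gains \cite{Tang}. The other is an exchange lemma \cite{Pham}, proved through auxiliary sequences with integer and half-integer indices, separately for monotone and non-monotone functions and with three subcases for the latter. The proof then treats ``big'', ``good'' and ``bad'' elements by three different arguments, and finally follows a window of guesses whose two ends both move.

\textbf{Our Contribution}. We prove the theorem of \cite{Wang} without quoting any result (Theorem~\ref{thm:one}). There are three simplifications.
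\begin{itemize}
\item Erasing an element and inserting an element are both joins with a single pair, so one application of the defining inequality bounds both. Walking backwards through the stream then compares \emph{any} two solutions (Lemma~\ref{lem:walk}). This replaces both imported lemmas, and it never asks whether the two solutions agree on an element.
\item A run that misses its utility target has spent so little that every optimal element fitted its budget. This removes the three classes of elements, together with the step of the algorithm that handles big ones.
\item The guesses with a nonempty solution form an initial segment, so no window has to be maintained.
\end{itemize}
The threshold rule and the grid of guesses are those of \cite{Wang}, which builds on \cite{BMKK,NF,Craw}. Passing between two solutions one coordinate at a time is the idea behind the analyses in \cite{BFNS,WZ,ITY,Pham}, and Lemma~\ref{lem:walk} is a streamlined form of it. Leaving room in the budget for one more element is a familiar device in bicriteria covering; compare \cite{Craw}. We present the algorithms without the steps that have become unnecessary. Remarks~\ref{rem:big} and~\ref{rem:window} show that the proof also covers the original ones.

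\section{Preliminaries}

Let $n=|\X|$, $k\ge2$ and $[k]=\{1,\dots,k\}$. A \emph{$k$-set} $\bs\in(k+1)^{\X}$ is a map $\bs:\X\to\{0,1,\dots,k\}$. Its support is $E(\bs)=\{x:\bs(x)\ne0\}$, and $\bs(x)$ is the \emph{position} of $x$. The empty $k$-set is $\bz$, and the \emph{pair} $(x,i)$ is the $k$-set that uses only $x$, in position $i\in[k]$. We write $\bs\sqsubseteq\bt$ if $\bt$ agrees with $\bs$ on $E(\bs)$.

The meet $\sqcap$ and the join $\sqcup$ are commutative and act coordinatewise. They are given by $i\sqcap i=i\sqcup i=i$, $i\sqcap0=0$, $i\sqcup0=i$, and
\[
i\sqcap j=i\sqcup j=0\qquad\text{for distinct } i,j\in[k].
\]
The function $g$ is \emph{$k$-submodular} if
\begin{equation}\label{eq:def}
g(\bs)+g(\bt)\ge g(\bs\sqcap\bt)+g(\bs\sqcup\bt)\qquad\text{for all }\bs,\bt,
\end{equation}
and \emph{monotone} if $\bs\sqsubseteq\bt$ implies $g(\bs)\le g(\bt)$. For $x\notin E(\bs)$, put $\Delta_{x,i}g(\bs)=g(\bs\sqcup(x,i))-g(\bs)$.

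As in \cite{Wang}, $g(\bz)=0$ and $g$ is accessed through a value oracle. Positive costs are implicit there, since the algorithms and the complexity bounds divide by them. Throughout, $\epsilon\in(0,1)$ and
\[
r=\begin{cases}2&\text{if $g$ is monotone},\\ 3&\text{otherwise},\end{cases}
\qquad\qquad \beta=\frac{1-\epsilon}{r}.
\]
We order $\X$ by arrival time, and write $\bs_{<x}$ for the $k$-set that agrees with $\bs$ before $x$ and is zero from $x$ on.

\begin{lemma}\label{lem:walk}
Let $\bs$ and $\bv$ be any $k$-sets, and let $d(x)=\max_{i\in[k]}\Delta_{x,i}g(\bs_{<x})$. Then
\[
g(\bv)\le g(\bs)+(r-2)\sum_{x\in E(\bs)}d(x)+\sum_{x\in E(\bv)}d(x).
\]
\end{lemma}

\begin{pf}
If $\bs_{<x}\sqsubseteq\bt$ and $i\in[k]\setminus\{\bt(x)\}$, then $\bt$ and $\bs_{<x}\sqcup(x,i)$ have meet $\bs_{<x}$ and join $\bt\sqcup(x,i)$. So (\ref{eq:def}) gives
\begin{equation}\label{eq:step}
g(\bt\sqcup(x,i))-g(\bt)\le\Delta_{x,i}g(\bs_{<x})\le d(x).
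\end{equation}
Start from $\bt=\bs$ and visit the elements from last to first. At $x$, do the following.
\begin{enumerate}
\item If $x\in E(\bs)$, erase it by joining $\bt$ with $(x,i)$ for some $i\in[k]\setminus\{\bs(x)\}$. Such an $i$ exists because $k\ge2$.
\item Now $\bt(x)=0$. If $x\in E(\bv)$, insert it by joining $\bt$ with $(x,\bv(x))$.
\end{enumerate}
The walk ends at $\bt=\bv$. While $x$ is visited, the earlier elements are untouched, so $\bs_{<x}\sqsubseteq\bt$. By (\ref{eq:step}), each erasure or insertion of $x$ raises $g(\bt)$ by at most $d(x)$. If $g$ is monotone, erasures do not raise it at all. Summing over the walk proves the lemma.\qed
\end{pf}

\section{Streaming with a Given Guess of the Optimal Value}

From now on, $\bv$ is an optimal solution of Problem~(\ref{eq:problem}).

\subsection{The threshold algorithm}

Algorithm~\ref{alg:guess} receives a guess $\lambda>0$ of $w(\bv)$. It accepts an element, in its best position, if the gain per unit cost is at least $\epsilon\tau/\lambda$ and the total cost stays within $\alpha\lambda$. Here $\alpha$ is any fixed number with $\alpha\ge\alpha_0$, and the two values of interest are
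\[
\alpha_0=1+\frac{\beta}{\epsilon}
\qquad\text{and}\qquad
\alpha_1=\frac1\epsilon+\frac{\beta}{\epsilon}=\frac{r+1-\epsilon}{r\epsilon}>\alpha_0 .
\]
The second is the one used in \cite{Wang}. The values $g(\bs)$ and $w(\bs)$ are stored with $\bs$, so each element takes $k$ queries.

\begin{algorithm}[htb]
\caption{Threshold algorithm}\label{alg:guess}
\begin{algorithmic}[1]
\REQUIRE $\tau$, $\epsilon$ and $\lambda$
\STATE $\bs:=\bz$, $\theta:=\epsilon\tau/\lambda$
\FOR{each arriving element $x$}
\STATE choose $i\in[k]$ maximizing $\Delta_{x,i}g(\bs)$
\IF{$\Delta_{x,i}g(\bs)\ge\theta w(x)$ and $w(\bs)+w(x)\le\alpha\lambda$}
\STATE $\bs:=\bs\sqcup(x,i)$
\ENDIF
\ENDFOR
\RETURN $\bs$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:guess}}

\begin{theorem}\label{thm:guess}
The output $\bs$ of Algorithm~\ref{alg:guess} satisfies $w(\bs)\le\alpha\lambda$. If $\lambda\ge w(\bv)$, it also satisfies $g(\bs)\ge\beta\tau$.
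\end{theorem}

\begin{pf}
The budget test enforces the cost bound. When $x$ arrives, the current solution is $\bs_{<x}$, so the gain being tested is the number $d(x)$ of Lemma~\ref{lem:walk}. Every accepted element has $d(x)\ge\theta w(x)>0$, and the accepted gains telescope:
\begin{equation}\label{eq:sum}
g(\bs)=\sum_{x\in E(\bs)}d(x)\ge\theta w(\bs).
\end{equation}

Suppose that $\lambda\ge w(\bv)$ but $g(\bs)<\beta\tau$. Then $w(\bs)<\beta\lambda/\epsilon\le\alpha\lambda-\lambda$ by (\ref{eq:sum}). Each $x\in E(\bv)$ costs at most $\lambda$, so it passed the budget test. It therefore lies in $E(\bs)$ or has $d(x)<\theta w(x)$, and hence
\[
\sum_{x\in E(\bv)}d(x)\le g(\bs)+\theta w(\bv)\le g(\bs)+\epsilon\tau .
\]
Now Lemma~\ref{lem:walk} and (\ref{eq:sum}) give $\tau\le g(\bv)\le r\,g(\bs)+\epsilon\tau<\tau$, a contradiction.\qed
\end{pf}

\begin{rmk}\label{rem:big}
The subroutine of \cite{Wang} is Algorithm~\ref{alg:guess} with $\alpha=\alpha_1$ and one extra step: if $w(x)\le\alpha\lambda$ and $g((x,i))\ge\tau$, then $\bs$ is replaced by $(x,i)$. Theorem~\ref{thm:guess} holds for it too. The step respects the budget, and once it has been executed the utility stays at least $\tau$. If it is never executed, the run is a run of Algorithm~\ref{alg:guess}.
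\end{rmk}

\section{The two-pass algorithm}

Let $B\ge w(\bv)$. For an integer $j\ge0$, \emph{copy $j$} is Algorithm~\ref{alg:guess} with the guess $\lambda_j=(1-\epsilon)^jB$, and $\bs_j$ is its solution. Let $q$ be the largest index with $\lambda_q\ge w(\bv)$. By Theorem~\ref{thm:guess}, at the end of the stream
\begin{equation}\label{eq:q}
g(\bs_q)\ge\beta\tau
\qquad\text{and}\qquad
w(\bs_q)\le\alpha\lambda_q<\frac{\alpha}{1-\epsilon}\,w(\bv).
\end{equation}
So it is enough to run a family of copies that includes copy $q$. Algorithm~\ref{alg:two} uses a preliminary pass to find one.

\begin{algorithm}[htb]
\caption{Two-pass algorithm}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE $\tau$ and $\epsilon$
\STATE first pass: find $n$, the least cost $w_{\min}$ and the greatest cost $w_{\max}$
\STATE $B:=nw_{\max}$
\STATE second pass: run all copies $j$ with $\lambda_j\ge w_{\min}$ in parallel
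\RETURN a cheapest $\bs_j$ with $g(\bs_j)\ge\beta\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Let $\gamma=w_{\min}/w_{\max}$ and $l=\ln(\gamma/n)/\ln(1-\epsilon)$. Algorithm~\ref{alg:two} is an $(\frac{\alpha}{1-\epsilon},\frac{1-\epsilon}{r})$-bicriteria algorithm. It stores at most $n(l+1)$ pairs and makes at most $k(l+1)$ queries per element.
\end{theorem}

\begin{pf}
Since $\tau>0$, we have $\bv\ne\bz$ and $w_{\min}\le w(\bv)\le B$. Thus copy $q$ is run, and (\ref{eq:q}) gives the ratios. The condition $\lambda_j\ge w_{\min}$ means $j\le l$, and each copy needs at most $n$ pairs and $k$ queries per element.\qed
\end{pf}

\section{The one-pass algorithm}

Here an upper bound $B\ge w(\bv)$ is part of the input, as it is in \cite{Wang}. Algorithm~\ref{alg:one} offers each element to copies $0,1,2,\dots$ in turn, and stops as soon as one of them is left empty.

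\begin{algorithm}[htb]
\caption{One-pass algorithm}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $\tau$, $\epsilon$ and $B$
\FOR{each arriving element $x$}
\STATE $j:=-1$
\REPEAT
\STATE $j:=j+1$; if copy $j$ does not exist yet, create it with $\bs_j:=\bz$
\STATE let copy $j$ process $x$
\UNTIL{$\bs_j=\bz$}
\ENDFOR
\RETURN a cheapest $\bs_j$ with $g(\bs_j)\ge\beta\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Algorithm~\ref{alg:one} is an $(\frac{\alpha}{1-\epsilon},\frac{1-\epsilon}{r})$-bicriteria algorithm. For $\alpha=\alpha_1$ these are the ratios (\ref{eq:ratios}), and for $\alpha=\alpha_0$ the cost factor drops to $\frac1{r\epsilon}+\frac1{1-\epsilon}$. With
\[
\kappa=\max_{x\in\X,\ i\in[k]}\frac{g((x,i))}{w(x)}
\qquad\text{and}\qquad
N=\frac{\ln\frac{\epsilon\tau}{B\kappa}}{\ln(1-\epsilon)},
\]
it stores at most $n(N+1)$ pairs and makes at most $k(N+2)$ queries per element.
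\end{theorem}

\begin{pf}
Imagine that every copy $j\ge0$ processes the whole stream. Copy $j$ is empty until the first element $x$ with
\begin{equation}\label{eq:first}
\max_{i\in[k]}\frac{g((x,i))}{w(x)}\ge\frac{\epsilon\tau}{\lambda_j}
\qquad\text{and}\qquad w(x)\le\alpha\lambda_j ,
\end{equation}
and is nonempty from then on. Both conditions become stricter as $j$ grows. So if a copy is still empty after processing an element, all later copies are too, and skipping them changes nothing. Algorithm~\ref{alg:one} therefore holds exactly the nonempty solutions of the imagined run, and (\ref{eq:q}) gives the ratios.

The first condition in (\ref{eq:first}) implies $\lambda_j\ge\epsilon\tau/\kappa$, that is, $j\le N$. Hence at most $N+1$ copies are nonempty, and each element is offered to at most $N+2$ copies.\qed
\end{pf}

This completes the proof of the main theorem. The next two remarks compare it with the formulation in \cite{Wang}.

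\begin{rmk}\label{rem:window}
The one-pass algorithm of \cite{Wang} uses the subroutine of Remark~\ref{rem:big}, and offers $x$ only to the guesses in the window $[\epsilon\tau/\kappa',U]$. Here $\kappa'$ is the value of $\kappa$ on the elements up to and including $x$, and $U$ is the smallest guess whose solution has reached utility $\beta\tau$ (initially $U=B$). It returns the solution of largest utility in the final window.

The same proof applies. As long as $\lambda_q<\epsilon\tau/\kappa'$, condition (\ref{eq:first}) fails for $j=q$, so Algorithm~\ref{alg:guess} would have rejected the elements that copy $q$ skips. As in Remark~\ref{rem:big}, copy $q$ thus reaches $\beta\tau$, unless it is dropped because $U<\lambda_q$. In either case the final $U$ is at most $\lambda_q$, and its solution has utility at least $\beta\tau$. So the output has utility at least $\beta\tau$ and cost at most $\alpha_1U<\alpha_1w(\bv)/(1-\epsilon)$. The window never holds more than $N+1$ guesses.
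\end{rmk}

\begin{rmk}
The resource bounds are written as $nN$ and $kN$ in \cite{Wang}. This suppresses additive constants: the grid there has $\lfloor N\rfloor+1$ points, and $k$ more queries per element are spent on singletons. Some such constant is needed, since $N\to0$ as $\epsilon\to1$.

For small $\epsilon$ a coarser grid does better. With $\alpha=\alpha_0$ and $\lambda_j=2^{-j}B$, the proof of Theorem~\ref{thm:one} gives the cost factor $2\alpha_0$ and replaces $N$ by $\log_2\frac{B\kappa}{\epsilon\tau}$, a saving of order $1/\epsilon$. The ratios (\ref{eq:ratios}) still hold. Indeed, $\beta\le\frac12$ gives $2(\epsilon+\beta)(1-\epsilon)\le\frac12+2\beta\le1+\beta$, so $2\alpha_0\le\alpha_1/(1-\epsilon)$.
\end{rmk}

\section{Conclusion}

The guarantees of \cite{Wang} for a known guess, for two passes and for one pass all follow from Lemma~\ref{lem:walk} and one budget estimate. The argument uses $k$-submodularity once, in (\ref{eq:step}), and uses monotonicity only to make erasures free. It improves the cost factor but leaves the utility factor unchanged, so it does not address the question, raised in \cite{Wang}, of reaching utility close to $\tau/2$ for non-monotone functions.

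\begin{thebibliography}{99}

\bibitem{BMKK} A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In KDD 2014, pp. 671--680.

\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM Journal on Computing 44 (2015), 1384--1402.

\bibitem{Craw} V. G. Crawford. Scalable bicriteria algorithms for non-monotone submodular cover. In AISTATS 2023, pp. 9517--9537.

\bibitem{HK} A. Huber and V. Kolmogorov. Towards minimizing $k$-submodular functions. In ISCO 2012, pp. 451--462.

\bibitem{ITY} S. Iwata, S. Tanigawa and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In SODA 2016, pp. 404--413.

\bibitem{Li} X. Li, D. Du, Q. Liu, Y. Zhou and M. Li. $k$-Submodular cover problem with a matroid constraint. arXiv:2610.26989 (2026).

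\bibitem{Nguyen} H. T. Nguyen, T. D. Tran, N. L. Giang and C. V. Pham. Fast stochastic greedy algorithm for $k$-submodular cover problem. arXiv:2511.00869 (2025).

\bibitem{NF} A. Norouzi-Fard, A. Bazzi, I. Bogunovic, M. El Halabi, Y.-P. Hsieh and V. Cevher. An efficient streaming algorithm for the submodular cover problem. In NIPS 2016, pp. 4493--4501.

\bibitem{OY} N. Ohsaka and Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. In NIPS 2015, pp. 694--702.

\bibitem{Pham} C. V. Pham, Q. C. Vu, D. K. T. Ha, T. T. Nguyen and N. D. Le. Maximizing $k$-submodular functions under budget constraint: applications and streaming algorithms. Journal of Combinatorial Optimization 44 (2022), 723--751. The exchange lemma is Lemma~1 of the preliminary version, arXiv:2109.08863.

\bibitem{NHPham} P. N. H. Pham, Q. T. N. Co, A. N. Su, P. T. Pham, C. V. Pham and V. Snasel. $k$-Submodular cover problem: application and algorithms. In SoICT 2022, pp. 442--449.

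\bibitem{Tang} Z. Tang, C. Wang and H. Chan. On maximizing a monotone $k$-submodular function under a knapsack constraint. arXiv:2105.15159 (2021).

\bibitem{Wang} W. Wang, G. Gutin, Y. Mao, D. Du and X. Zhang. Streaming algorithms for the $k$-submodular cover problem. arXiv:2312.03593 (2023).

\bibitem{WZ} J. Ward and S. \v{Z}ivn\'y. Maximizing $k$-submodular functions and beyond. ACM Transactions on Algorithms 12 (2016), Article 47.

\end{thebibliography}

\end{document}
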